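\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\DD{\mathbb{D}}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\cX{{\mathcal X}}
\def\bV{{\mathbf V}}
\def\by{{\mathbf y}}

\begin{document}
\title{On Resolvability with Feedback: Zero Divergence over the BSC and Optimal Exponents up to $2R$ over Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that holds $k$ fair bits and sees the past outputs of a discrete memoryless channel must make these outputs look i.i.d.\ until it decides to stop. For a binary symmetric channel of capacity $C\in(0,1)$ and a uniform target, Bastani Parizi and Telatar achieved the resolvability exponent $[R-C]^+$ at rate $R$. We show that the exponent is infinite for every $R\ge C$. An explicit code has divergence \emph{exactly zero} and average length $(k-\frac12\log k)/C+O(1)$, and codes of bounded divergence cannot be longer by more than a constant. For a general channel, with a target induced by an input law of full support, we prove a single-letter converse. When all transition probabilities are positive, it is tight for all exponents up to $2R$. If, in addition, the rows of the channel are linearly independent and the input law is not dyadic, we obtain the optimal exponent at every rate among codes that always use the channel at least once.
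\end{abstract}

\section{Introduction}
Let $P_{V|U}:\cU\to\cV$ be a discrete memoryless channel with finite alphabets. A transmitter has to make its output resemble an i.i.d.\ string with marginal $P_V$ while spending few fair bits. By \cite{wyner,hanverdu,hayashi,hou}, the least number of bits per channel use at which the divergence between the output law and $P_V^n$ can vanish is the \emph{resolution} $\min I(U;V)$, where the minimum is over the input laws that induce $P_V$. At higher rates the divergence can be made exponentially small. Its exact exponent for random block codes was found in \cite{btm}, and the analogues for total variation and R\'enyi divergence in \cite{yagli,yu}. He, Pradhan and Winter \cite{he} showed, for total variation, that deterministic block codes can outperform random ones, and gave a converse for all block codes. These results concern systems without feedback.

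Bastani Parizi and Telatar \cite{bt} let the transmitter observe the past outputs and choose when to stop; their model is recalled in Section~\ref{sec:prelim}. They showed that the resolution is unchanged, but that over the binary symmetric channel (BSC) the random coding exponent can be exceeded.

\begin{theorem}[\cite{bt}]\label{thm:bt}
Over a BSC of capacity $C$, with $P_V$ uniform, variable-length codes with feedback achieve the exponent $[R-C]^+$ at rate $R$.
\end{theorem}

We know of no later improvement of this exponent, and of no upper bound on the exponent above the resolution in this model.

In this work we show that, in the setting of Theorem~\ref{thm:bt}, the divergence can be made zero, already at $R=C$. We also find the largest average length of such a code to within a constant (Theorem~\ref{thm:bsc}). We then turn to general channels and to targets induced by an input law of full support. We prove a single-letter converse (Theorem~\ref{thm:conv}) and show that channels with positive transition probabilities attain it for all exponents up to $2R$ (Theorem~\ref{thm:ach}). One consequence is that the straight-line exponent $R-I(U;V)$ does not extend to all channels: it fails once erasures are added to the BSC.

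Several ingredients come from elsewhere. Sorting messages by their number of errors and halving each group is familiar from feedback coding and liar games \cite{berlekamp,cooper}, as is the comparison of integer counts with their linear evolution \cite{cooper}. The recursion \eqref{eq:chip} below is the chip-firing process studied in \cite{inagaki}. Making the output i.i.d.\ by holding the posterior input law fixed is the principle of posterior matching \cite{shayevitz}. That uniform messages impose an arithmetic ceiling on the exponent was observed in \cite{he} for block codes over noiseless channels.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are binary, $h_2$ and $d_2$ are the binary entropy and divergence, and $[a]^+=\max\{a,0\}$. The type of a string $y$ is $T_y$. We use the standard estimates of the method of types \cite[Ch.~2]{ck}.

Let $\cP$ be the polytope of input laws $P$ whose output law $P\circ P_{V|U}$ equals $P_V$. \emph{Throughout, we assume that $\cP$ contains a law $P_U$ of full support.} After deleting the outputs that never occur, $P_V$ has full support too, and we set
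\[
 r(u,v)\triangleq P_{V|U}(v|u)/P_V(v).
\]
The channel is \emph{positive} if $r(u,v)>0$ for all $u,v$. Its \emph{rows} are the laws $P_{V|U}(\cdot|u)$.

\subsection{Variable-Length Codes with Feedback}
\begin{definition}[\cite{bt}]
A \emph{$(\ast,k)$ code} is a family of maps $\{0,1\}^k\times\cV^{n-1}\to\cU\cup\{\mathsf S\}$, $n\ge1$. At time $n$, the $n$th map is applied to a uniformly distributed word $W^k$ and the past outputs $V^{n-1}$. The result is transmitted unless it is $\mathsf S$, in which case the encoder stops. Let $N_k$ be the number of transmissions, assumed to have finite mean, and let $\pi_n=\Pr\{N_k=n\}$. The divergence of the code is
\[
 \DD_k\triangleq\sum_n\pi_n D(P_{V^n|N_k=n}\|P_V^n).
\]
A pair $(R,E)$ is \emph{achievable} if there are $(\ast,k)$ codes, $k=1,2,\dotsc$, with
\[
 \limsup_{k\to\infty}\frac{k}{\E[N_k]}\le R,\qquad
 \liminf_{k\to\infty}\frac{-\log\DD_k}{\E[N_k]}\ge E .
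\]
\end{definition}
We call a code \emph{proper} if $N_k\ge1$ always. The codes of \cite{bt} and all codes built here are proper. We often write $N$ for $N_k$.

A word is \emph{active} at $v^n$ if, when fed back $v^n$, it makes at least $n$ transmissions $u_1,\dots,u_n$. Its \emph{weight} there is $2^{-k}\prod_{i\le n}r(u_i,v_i)$. Let $A(v^n)$ be the total weight of the active words, and $s(v^n)$ the total weight of those among them that stop next. Then
\begin{equation}\label{eq:weights}
 \Pr\{N\ge n,V^n=v^n\}=P_V^n(v^n)A(v^n),\qquad
 \Pr\{N=n,V^n=v^n\}=P_V^n(v^n)s(v^n).
\end{equation}

\subsection{The Rate Function}
All joint laws $Q$ on $\cU\times\cV$ below are supported on $\{r>0\}$. With $I(Q)$ the mutual information of $Q$, let
\[
 f(Q)\triangleq\sum_{u,v}Q(u,v)\log r(u,v),\qquad g(Q)\triangleq f(Q)-I(Q).
\]
Both are continuous, and $g$ is concave when the marginal $Q_V$ is held fixed. For a law $T$ on $\cV$ and $E\ge0$, define
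\begin{align}
 \rho(T)&\triangleq\min\{f(Q):Q_V=T,\ g(Q)\ge0\},\label{eq:rho}\\
 R^*(E)&\triangleq\sup\Bigl\{\sum_{i=1}^2\theta_i\rho(T_i):\sum_{i=1}^2\theta_iD(T_i\|P_V)\le E\Bigr\},\label{eq:rstar}
\end{align}
where $T_1,T_2$ are laws on $\cV$ and $\theta_1,\theta_2>0$ sum to one. Mixtures of more than two laws give the same value, since a linear program over a simplex with one further constraint has an optimum with at most two nonzero coordinates. Hence $R^*$ is concave. It is also nonnegative and nondecreasing.

To interpret the constraint in \eqref{eq:rho}, put, for an input law $P$,
\[
 \phi_T(P)\triangleq\sum_vT(v)\log\sum_uP(u)r(u,v),\qquad
 Q^{T,P}(u,v)\triangleq\frac{T(v)P(u)r(u,v)}{\sum_{u'}P(u')r(u',v)},
\]
the latter when $\phi_T(P)>-\infty$. Expanding the divergence gives, for $Q_V=T$,
\[
 g(Q)=\phi_T(P)+D(Q_U\|P)-D(Q\|Q^{T,P})
\]
whenever $D(Q_U\|P)$ is finite. In particular,
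\begin{equation}\label{eq:gid}
 g(Q^{T,P})\ge\phi_T(P),\qquad g(Q)=\phi_T(Q_U)-D(Q\|Q^{T,Q_U}).
\end{equation}
Thus $Q^{T,P_U}$ is always feasible in \eqref{eq:rho}. Also, since $\phi_{P_V}(P)=-D(P_V\|P\circ P_{V|U})$, the value $\rho(P_V)$ is the resolution.

\section{Results}
\begin{theorem}\label{thm:bsc}
Consider a BSC with crossover probability $p\in(0,\frac12)$, capacity $C=1-h_2(p)$ and uniform $P_V$.
\begin{enumerate}
\item[(a)] There are proper $(\ast,k)$ codes, $k\ge1$, with
\[
 \DD_k=0\qquad\text{and}\qquad C\E[N_k]\ge k-\tfrac12\log k-O(1).
\]
Hence $(R,E)$ is achievable for every $R\ge C$ and every $E$.
\item[(b)] Every sequence of $(\ast,k)$ codes with $\DD_k=O(1)$ has $C\E[N_k]\le k-\frac12\log k+O(1)$.
\end{enumerate}
\end{theorem}

\begin{remark*}
Part (a) needs a stopping rule that uses the feedback. If $\DD_k=0$, then $s(v^n)=\pi_n$, so no word stops with weight above one. If also $N$ depends on $W^k$ alone, the pattern with no flips forces $N\log(2-2p)\le k$, and $\log(2-2p)>C$.
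\end{remark*}

\begin{theorem}\label{thm:conv}
Let $E>0$ and let $(R,E)$ be achievable.
\begin{enumerate}
\item[(a)] Over any channel, $R\ge R^*(E)$.
\item[(b)] If the codes are proper, the rows are linearly independent, and some $P_U(u)$ is not a dyadic rational, then also $R\ge E/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ach}
Let $E>0$. The pair $(R,E)$ is achievable with proper codes if either
\begin{enumerate}
\item[(a)] the channel is positive and $R\ge\max\{R^*(E),E/2\}$, or
\item[(b)] the channel is arbitrary and $R\ge R^*(d)+(E-d)/2$ for all $d\in(0,E]$.
\end{enumerate}
\end{theorem}

These two theorems and the concavity of $R^*$ give the following.

\begin{corollary}\label{cor}
Let $E>0$. The pair $(R,E)$ is achievable if and only if $R\ge R^*(E)$, provided that the channel is positive and $E\le2R$, or that the left derivative of $R^*$ at $E$ is at least $\frac12$. For a positive channel with linearly independent rows and non-dyadic $P_U$, proper codes achieve $(R,E)$ if and only if
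\[
 R\ge\max\{R^*(E),E/2\}.
\]
\end{corollary}

\begin{remark*}[Erasures]
Erase each output of the BSC of Theorem~\ref{thm:bsc} with probability $\alpha\in(0,1)$, and let $P_U$ be uniform. If $T$ gives mass $q$ to $\{0,1\}$, then $\rho(T)\le f(Q^{T,P_U})=qC$ and $D(T\|P_V)\ge d_2(q\|1-\alpha)$. Both are equalities when $T(0)=T(1)$. For the first, use \eqref{eq:gid} and note that, if $q>0$, then $\phi_T(P)<0$ for $P\ne P_U$. Thus
\[
 R^*(E)=C\max\{q\in[0,1]:d_2(q\|1-\alpha)\le E\}.
\]
For $R$ slightly above $I(U;V)=(1-\alpha)C$, the optimal exponent is therefore $d_2(R/C\|1-\alpha)$. This is quadratic in $R-I(U;V)$, so the straight line is not achievable.
\end{remark*}

\begin{remark*}[Binary asymmetric channels]
Take a positive $2\times2$ channel of capacity $C>0$, with $P_U$ achieving capacity. Both rows are then at divergence $C$ from $P_V$. If $T=P\circ P_{V|U}$, the law $Q=P\times P_{V|U}$ has $I(Q)\le C=f(Q)$. Any other $T$ lies beyond some row $u$. Then $f(\delta_u\times T)>0\ge f(P_U\times T)$, so some product law has $f=I=0$. Hence $R^*\equiv C$. The exponent $2R$ is thus achievable at every $R\ge C$, and it is optimal among proper codes if $P_U$ is not dyadic.
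\end{remark*}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:bsc}}
For any code, let $F$ be the number of flips among the $N$ transmissions, and set
\[
 Z\triangleq k-F\log(2p)-(N-F)\log(2-2p),\qquad\Gamma\triangleq k-C\E[N].
\]
The word $W^k$ has weight $2^{-Z}$ when it stops. The variable $k-Z$ is a stopped sum of i.i.d.\ terms with mean $C$ and some variance $\sigma^2$. Wald's identities give $\E[Z]=\Gamma$ and $\E[(k-Z-CN)^2]=\sigma^2\E[N]$. Therefore
\begin{equation}\label{eq:spread}
 \E|CN-k|\le\sigma\sqrt{\E[N]}+\E|Z|.
\end{equation}

\paragraph*{The Code for Part (a)}
After the outputs $v^n$, sort the active words into classes by the number $j$ of positions in which their inputs differ from $v^n$. List each class in lexicographic order. If a class has odd size, its last word stops. Of the other words in the class, the first half send $0$ and the second half send $1$.

Whatever the next output is, it disagrees with exactly half of the transmitting words in each class. By induction, the class sizes $a_n(j)$ do not depend on $v^n$. They satisfy $a_0(0)=2^k$ and
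\begin{equation}\label{eq:chip}
 a_{n+1}(j)=\lfloor a_n(j)/2\rfloor+\lfloor a_n(j-1)/2\rfloor .
\end{equation}
The code is proper because $2^k$ is even. While no word stops, the lowest nonempty class is halved at each step. So some word stops within every $k+1$ steps, and $N$ is bounded. Moreover,
\begin{equation}\label{eq:exact}
 \Pr\{N=n,F=j,V^n=v^n\}=2^{-k}p^j(1-p)^{n-j}\,\ind\{a_n(j)\text{ odd}\}.
\end{equation}
This does not depend on $v^n$, so $\DD_k=0$.

Summing \eqref{eq:exact} over $v^n$ shows that the realized value of $(N,F)$ has probability $2^{-Z}$. Hence $Z\ge0$ and $\Gamma=H(N,F)$. Given $N=n$, rank the possible values of $F$ in increasing order, starting from rank $0$. By \eqref{eq:exact}, rank $i$ has conditional probability at most $(p/(1-p))^i$. The rank thus has bounded mean, and Lemma~\ref{lem:elem}(a) in the appendix gives $H(F|N)=O(1)$. Applying the same lemma to $N$, with \eqref{eq:spread} and $\E[N]\le k/C$, we obtain
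\[
 \Gamma\le\log(\sqrt k+\Gamma)+O(1).
\]
Since $\Gamma\le k$, this gives first $\Gamma=O(\log k)$ and then $\Gamma\le\frac12\log k+O(1)$.

\paragraph*{Part (b)}
We must show $\Gamma\ge\frac12\log k-O(1)$, so we may assume $\Gamma\le\frac12\log k$. Let $L=s(V^N)/\pi_N$. By \eqref{eq:weights}, $\E[\log L]=\DD_k$ and $\E[1/L]\le1$. As $[-\log L]^+\le1/L$, the mean of $[\log L]^+$ is at most $\DD_k+1$. Since $2^{-Z}\le s(V^N)$,
\[
 Z\ge\tilde Z\triangleq Z+\log\pi_N\ge-\log L.
\]
The negative parts of $Z$ and $\tilde Z$ therefore have bounded means, and
\begin{equation}\label{eq:abs}
 \E|Z|\le\Gamma+O(1),\qquad\E|\tilde Z|\le\Gamma-H(N)+O(1).
\end{equation}
Given $N=n$, we have $\tilde Z=(F-x_n)\log\frac{1-p}{p}$ for a real constant $x_n$. Lemma~\ref{lem:elem}(a) then yields $H(F|N)\le\E|\tilde Z|+O(1)$, so that
\begin{equation}\label{eq:Hup}
 H(N,F)\le\Gamma+O(1).
\end{equation}

By \eqref{eq:abs}, $\Gamma\ge-O(1)$, and so $\E[N]=O(k)$. Now \eqref{eq:spread}, \eqref{eq:abs} and Markov's inequality give $\Pr\{N<k/(2C)\}=O(k^{-1/2})$. Also,
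\[
 \Pr\{N=n,F=j\}\le\binom nj p^j(1-p)^{n-j}=O\bigl((n+1)^{-1/2}\bigr)
\]
uniformly in $j$. Hence $H(N,F)\ge\frac12\E[\log(N+1)]-O(1)\ge\frac12\log k-O(1)$. Comparison with \eqref{eq:Hup} finishes the proof.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:conv}}
If some row equals $P_V$, a constant input shows $\rho\equiv0$, and (a) is trivial. Otherwise, define $\gamma>0$ by
\[
 2^{-3\gamma/2}=\max_u\sum_v\sqrt{P_{V|U}(v|u)P_V(v)}.
\]
Take codes achieving $(R,E)$, fix $\epsilon\in(0,1)$, and let $n=\lfloor(1-\epsilon)\E[N]\rfloor$. Then $n\to\infty$ and
\begin{equation}\label{eq:hyp}
 k\le\frac{nR}{1-\epsilon}+o(n),\qquad\DD_k\le2^{-nE/(1-\epsilon)+o(n)}.
\end{equation}

\paragraph*{The Active Weight Is Usually of Order One}
We first bound $\Pr\{N\ge n\}$ from below. Bounding $\sqrt{s(v^t)}$ by the sum of the square roots of the individual weights gives
\[
 \sum_{v^t}P_V^t(v^t)\sqrt{s(v^t)}\le2^{k/2-3\gamma t/2}.
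\]
Since $D(P\|P')\ge-2\log\sum\sqrt{PP'}$, it follows that
\[
 D(P_{V^t|N=t}\|P_V^t)\ge3\gamma t-k+\log\pi_t.
\]
So for each $t\ge k/\gamma$, either $\pi_t\le2^{-\gamma t}$ or this divergence is at least $\gamma t$. Consequently
\[
 \E[N]\le n+\frac k\gamma\Pr\{N\ge n\}+\frac{\DD_k}{\gamma}+\sum_tt2^{-\gamma t}.
\]
As $k=O(\E[N])$, there is a constant $\kappa>0$ with $\Pr\{N\ge n\}\ge\kappa$ for all large $k$.

For $t\le n$, convexity and data processing now give $D(P_{V^t|N\ge t}\|P_V^t)\le\DD_k/\kappa$. The likelihood ratio of these two laws is $A(v^t)/\Pr\{N\ge t\}$. The function $x\ln x-x+1$ is nonnegative, and it is bounded away from zero outside $[\frac12,2]$. Therefore, uniformly in $t\le n$,
\begin{equation}\label{eq:Agood}
 P_V^t\{v^t:A(v^t)\notin[\kappa/2,2]\}=O(\DD_k).
\end{equation}

\paragraph*{Output Strings with Two Segments}
Fix $\theta_i,T_i$ feasible in \eqref{eq:rstar}. Write $n=n_1+n_2$ with $n_i/n\to\theta_i$, and take type classes $\cT_i\subseteq\cV^{n_i}$ whose types tend to $T_i$. Under the product measure, both $\cT_1$ and $\cT_1\times\cT_2$ have probability at least $2^{-nE-o(n)}$. Let $(\bV_1,\bV_2)$ be uniform on $\cT_1\times\cT_2$. By \eqref{eq:hyp} and \eqref{eq:Agood}, the event
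\[
 \cG=\{A(\bV_1)\le2,\ \kappa/2\le A(\bV_1\bV_2)\le2\}
\]
has probability tending to one.

Split $A(\bV_1\bV_2)$ according to the input--output joint types of the words on the two segments. There are polynomially many pairs of types. So the part $A'$ belonging to some pair $(Q_1,Q_2)$ satisfies $\E[A'\ind_\cG]\ge2^{-o(n)}$. Each word in this part has weight $2^{n_1f(Q_1)+n_2f(Q_2)-k}$, which is at most $2$ on $\cG$. Hence
\[
 n_1f(Q_1)+n_2f(Q_2)\le k+1.
\]

Under a deterministic feedback rule, at most $2^{tH_Q(V|U)}$ strings $v^t$ have joint type $Q$ with the inputs they cause. Indeed, each of them has probability $2^{-tH_Q(V|U)}$ when the rule drives the channel $Q_{V|U}$. Thus a given word, with a given past, has joint type $Q_i$ on segment $i$ with probability at most $2^{-n_iI(Q_i)+o(n)}$. Applying this to both segments, and then to the second alone, gives
\[
 \E[A']\le2^{n_1g(Q_1)+n_2g(Q_2)+o(n)},\qquad
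 \E[A'|\bV_1]\le A(\bV_1)\,2^{n_2g(Q_2)+o(n)}.
\]
Recall that $A(\bV_1)\le2$ on $\cG$. Passing to a convergent subsequence, we obtain laws $Q_i$ with output marginals $T_i$ such that $g(Q_2)\ge0$ and
\begin{equation}\label{eq:pair}
 \sum_i\theta_if(Q_i)\le\frac R{1-\epsilon},\qquad\sum_i\theta_ig(Q_i)\ge0.
\end{equation}

Repeat the argument with the segments in the opposite order. This gives a second pair $(Q_1',Q_2')$ satisfying \eqref{eq:pair}, now with $g(Q_1')\ge0$. If $g(Q_1)\ge0$, put $\beta=1$. Otherwise choose $\beta\in[0,1]$ with $\beta g(Q_1)+(1-\beta)g(Q_1')=0$; then \eqref{eq:pair} implies $\beta g(Q_2)+(1-\beta)g(Q_2')\ge0$. In either case, concavity of $g$ shows that $\beta Q_i+(1-\beta)Q_i'$ is feasible for $\rho(T_i)$, for both $i$. Hence $\sum_i\theta_i\rho(T_i)\le R/(1-\epsilon)$. Letting $\epsilon\to0$ proves (a).

\paragraph*{Part (b)}
Suppose $x=P_U(u)$ is not dyadic. The distance from $2^kx$ to the nearest integer is never zero, and while it is below $\frac14$ it doubles with each increment of $k$. It is therefore at least $\frac14$ for infinitely many $k$. For these $k$ we have $|\Pr\{U_1=u\}-x|\ge2^{-k-2}$. For a proper code, convexity and data processing give $\DD_k\ge D(P_{V_1}\|P_V)$. By Pinsker's inequality and the independence of the rows, $\DD_k=\Omega(2^{-2k})$ along these $k$. Thus $E\le2R$.\hfill\IEEEQED

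\subsection{Proof of Theorem~\ref{thm:ach}}
We first allow unlimited randomness. Lemmas~\ref{lem:dich} and~\ref{lem:hedge} build an encoder of fixed length whose output is exactly i.i.d.\ and whose information density has a controlled conditional mean given \emph{every} output string. Lemma~\ref{lem:round} turns such an encoder into a $(\ast,k)$ code.

A \emph{tree} of depth $m$ is a deterministic rule $x$ that sends $x_i(v^{i-1})$ at time $i\le m$. Let $\cX_m$ be the finite set of these trees. For $y=v^m$, put $r(x,y)=\prod_ir(x_i(v^{i-1}),v_i)$. Fixing its private randomness identifies a randomized feedback encoder of length $m$ with a law $\mu$ on $\cX_m$. Call $\mu$ \emph{exact} if its output law is $P_V^m$, that is, if $\sum_x\mu(x)r(x,y)=1$ for all $y$. Then $\mu(x)r(x,y)$ is the conditional law of the tree given $y$, and we write
\[
 \jmath_\mu(y)\triangleq\sum_x\mu(x)r(x,y)\log r(x,y).
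\]
For $m=1$ the exact laws are the members of $\cP$.

Fix $\epsilon\in(0,1)$. Let $\lambda=\max\{1,\max_{u,v}\log r(u,v)\}$ and $\delta=\epsilon/(9\lambda)$. For $y\in\cV^m$ define
\[
 \psi(y)\triangleq R^*\bigl(D(T_y\|P_V)+\epsilon\bigr)+\epsilon .
\]
A tree $x$ is \emph{light} for $y$ if $\log r(x,y)\le m\psi(y)$, and \emph{heavy} otherwise. For any law $\mu$ on $\cX_m$, let $G_\mu(y)$ be the sum of $\mu(x)r(x,y)$ over the light trees.

\begin{lemma}\label{lem:dich}
For all large $m$ there are laws $\mu_0,\mu_1$ on $\cX_m$, with $\mu_0$ exact and of full support, such that every $y\in\cV^m$ satisfies
\[
 G_{\mu_0}(y)\ge1-\delta\qquad\text{or}\qquad G_{\mu_1}(y)\ge2/\delta.
\]
\end{lemma}
\begin{IEEEproof}
For finitely many experts with bounded losses, exponential weighting chooses mixtures that depend only on past losses and whose total loss over $m$ steps exceeds that of the best expert by $O(\sqrt m)$, for every loss sequence \cite[Thm.~2.2]{cbl}. Apply this to the vertices of $\cP$ with the loss $\jmath_P(v)$, which is linear in $P$. We obtain laws $P_i\in\cP$, depending on $v^{i-1}$, such that for every $v^m$
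\begin{equation}\label{eq:regret}
 \sum_i\jmath_{P_i}(v_i)\le\min_{P\in\cP}\sum_i\jmath_P(v_i)+O(\sqrt m).
\end{equation}
The encoder that draws $U_i$ afresh from $P_i$ is exact. Given $v^m$, its inputs are independent with laws $P_i(u)r(u,v_i)$. Let $\mu_0$ follow this encoder with probability $1-1/m$, and otherwise label all nodes of the tree independently according to $P_U$. Let $\mu_1$ ignore the feedback, pick an input type uniformly, and send a uniformly chosen string of that type.

Suppose the claim fails for infinitely many $m$, at strings $y$ depending on $m$. Along a subsequence, $T_y\to T$. Put $R_0=R^*(D(T\|P_V))$, so that $R_0\ge\rho(T)$ and eventually $\psi(y)\ge R_0+\epsilon$.

Assume first that $\phi_T(P)>0$ for some $P$. Mix a small amount of $Q^{T,P}$ into a minimizer of \eqref{eq:rho}. By \eqref{eq:gid} and concavity, this gives $Q$ with $Q_V=T$, $g(Q)>0$ and $f(Q)<R_0+\epsilon$. Take joint types tending to $Q$ with output marginal $T_y$. The input strings having this joint type with $y$ are eventually light, and their $\mu_1$-probability is $2^{-mI(Q)+o(m)}$. So $G_{\mu_1}(y)\ge2^{mg(Q)-o(m)}\to\infty$, a contradiction.

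Assume now that $\phi_T\le0$ everywhere. For $T'=(1-\alpha)T+\alpha P_V$ with $\alpha\in(0,1)$, we have $\phi_{T'}(P)\le-\alpha D(P_V\|P\circ P_{V|U})$. By \eqref{eq:gid}, every law feasible for $\rho(T')$ is $Q^{T',P}$ for some $P\in\cP$. Therefore
\[
 \min_{P\in\cP}\sum_vT'(v)\jmath_P(v)\le\rho(T')\le R_0,
\]
where the last step uses $D(T'\|P_V)\le D(T\|P_V)$. Letting $\alpha\to0$ bounds the same minimum for $T$ by $R_0$. Under the encoder of \eqref{eq:regret}, given $y$, the variable $\log r(x,y)$ thus has mean at most $mR_0+o(m)$ and variance $O(m)$. Chebyshev's inequality gives $G_{\mu_0}(y)\to1$, again a contradiction.
\end{IEEEproof}

The law $\mu_1$ need not be exact. We therefore use it only on an event that is initially rare, and compensate on the complement. Outputs for which $\mu_0$ performs badly increase the posterior probability of this event, until it is close to one.

\begin{lemma}\label{lem:hedge}
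For all large $m$ there are an integer $B$ and an exact law $\mu$ on $\cX_{mB}$ such that every $\by=(y_1,\dots,y_B)\in(\cV^m)^B$ satisfies
\[
 \jmath_\mu(\by)\le m\sum_{i=1}^B\bigl(\psi(y_i)+\epsilon\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Take $\mu_0,\mu_1$ from Lemma~\ref{lem:dich}. Call a segment with output $y\in\cV^m$ \emph{neutral} if $G_{\mu_0}(y)\ge1-\delta$, and \emph{profitable} otherwise. Let $\zeta=\delta^2\min_x\mu_0(x)$, and let $z_0\in(0,\zeta)$ be chosen below.

The encoder groups the segments into epochs. At the start of an epoch it draws a fresh private bit $M$ with $\Pr\{M=1\}=z_0$. Let $z$ be the conditional probability that $M$ currently equals $1$, given the outputs so far; it is updated between segments. An epoch starts in phase 1, moves permanently to phase 2 when $z\ge\zeta$, and ends when $z\ge1-\delta$. Put $\theta=\delta$ in phase 1 and $\theta=\zeta$ in phase 2. The tree for the next segment is drawn from
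\begin{equation}\label{eq:laws}
 \mu_0+\theta(\mu_1-\mu_0)\ \text{ if }M=1,\qquad
 \mu_0-\frac{\theta z}{1-z}(\mu_1-\mu_0)\ \text{ if }M=0.
\end{equation}
In phase 1 only, $M$ is set to $0$ whenever the tree just used turns out to be heavy.

In both phases $\theta z/(1-z)\le\zeta/\delta$. So if $M=0$, or if the phase is 2, the law in \eqref{eq:laws} lies between $(1-\delta)\mu_0$ and $(1+\delta)\mu_0$. In particular both expressions are probability laws. Their average with weights $z$ and $1-z$ is $\mu_0$, so the encoder is exact.

By Bayes' rule, a segment multiplies $z$ by $(1-\delta)G_{\mu_0}(y)+\delta G_{\mu_1}(y)$ in phase 1, and by at least $1-\zeta+\zeta G_{\mu_1}(y)$ in phase 2. In either phase the factor is at least $(1-\theta)^2\ge2^{-4\theta}$ for a neutral segment, and at least $1+\theta/\delta\ge2^{\theta/\delta}$ for a profitable one. Since $z\le1$, a phase $j$ of $l$ segments, finished or not, contains at most $4\delta l+K_j$ profitable segments, where
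\[
 K_1=\log(1/z_0),\qquad K_2=(\delta/\zeta)\log(1/\zeta).
\]
The factor is also at most $2^{m\lambda}$. We can therefore choose $z_0$ so small that every finished epoch has at least $(K_2+1)/\delta$ segments. We then choose $B\ge(K_1+K_2+1)/\delta$.

Now condition on $\by$. This determines the epochs, the phases and the profitable segments. Given $\by$, the private variables of different epochs are independent. Every segment with a heavy tree belongs to one of the following groups.
\begin{enumerate}
\item Heavy segments of phase 1 that begin with $M=1$, profitable segments of phase 2, and profitable segments of phase 1 in the unfinished epoch, if there is one. The first kind occurs at most once per epoch. By the choice of $z_0$ and $B$, this group has at most $4\delta B+\delta B+\delta B$ members.
\item Profitable segments of phase 1, in finished epochs, that begin with $M=0$. Within an epoch $M$ never increases, and it ends at $1$ with conditional probability at least $1-\delta$. The mean size of this group is at most $\delta B$.
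\item Heavy neutral segments that lie in phase 2 or begin with $M=0$. In these two cases the tree affects the future only through $y_i$. Given $M$ and $\by$, its law is thus proportional to $r(x,y_i)$ times the law in \eqref{eq:laws}. It is heavy with probability at most $\delta(1+\delta)/(1-\delta)\le2\delta$, so the mean size of this group is at most $2\delta B$.
\end{enumerate}
The conditional mean number of heavy segments is at most $9\delta B$. A heavy segment contributes at most $m\lambda$ to the information density, a light one at most $m\psi(y_i)$, and $\psi\ge0$. Since $9\delta\lambda=\epsilon$, the lemma follows.
\end{IEEEproof}

For the last lemma, let $\mu$ be any exact law on $\cX_b$, with support $\cS$. For $y\in\cV^b$ let $\cS_y=\{x\in\cS:r(x,y)>0\}$. For $y^t\in(\cV^b)^t$ define
\[
 J(y^t)\triangleq\sum_{i\le t}\jmath_\mu(y_i),\qquad
 \eta(y^t)\triangleq2^{-k}\prod_{i\le t}\mu(\cS_{y_i})^{-1}.
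\]
The number $\jmath_\mu(y)$ is the divergence from $\mu$ of a law supported on $\cS_y$, so $\jmath_\mu(y)\ge-\log\mu(\cS_y)\ge0$. Hence $J$ and $\eta$ are nondecreasing in $t$, and
\begin{equation}\label{eq:eta}
 \eta\le2^{J-k}\ \text{ always},\qquad\eta=2^{-k}\ \text{ for a positive channel}.
\end{equation}

\begin{lemma}\label{lem:round}
Fix $b$, $\mu$ and $\epsilon$. Let $n=n(k)$ be integers such that $n/k$ has a finite positive limit, and let $Y_1,\dots,Y_n$ be i.i.d.\ $P_V^b$. Suppose that
\[
 \Delta_k\triangleq\Pr\{J(Y^n)>k-\epsilon n\}+\E\bigl[\min\{1,\eta(Y^n)^2\}\bigr]\to0.
\]
Then there are proper $(\ast,k)$ codes with $\E[N_k]=(1-o(1))nb$ and $\DD_k=O(n^3\Delta_k)$.
\end{lemma}
\begin{IEEEproof}
The code runs for at most $n$ rounds of $b$ channel uses. At each node $y^t$, every active word is either stopped or assigned a tree in $\cS$ for the next round. Words of weight zero are stopped and ignored. We take $k$ large. Implied constants do not depend on $k$, $t$ or the node. Call $y^t$ \emph{good} if $J(y^t)\le k-\epsilon n$. Prefixes of good nodes are good, and $\eta\le2^{-\epsilon n}$ at good nodes.

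\emph{Classes.} The class of a word at $y^t$ is the array $c$ in which $c(x,y)$ counts the rounds with tree $x$ and output $y$. There are at most $\Theta=(n+1)^{|\cS||\cV|^b}$ classes. The words of class $c$ share the weight $\ell(c)=2^{-k}\prod_{x,y}r(x,y)^{c(x,y)}$, and we consider only classes with $\ell(c)>0$. Let $a(c)$ be the number of active words in class $c$. Let $\nu(c)$ be $2^k$ times the probability that $t$ i.i.d.\ $\mu$ trees form class $c$ with $y^t$. Call $c$ \emph{large} if $\nu(c)\ge2^{\epsilon n/4}$.

The product $\nu(c)\ell(c)$ is the probability of $c$ when the trees are independent with laws $\mu(x)r(x,y_i)$. Under these laws, $k+\log\ell$ is a sum of at most $n$ bounded independent terms with mean $J(y^t)$. By Hoeffding's inequality, at a good node the event $\ell>2^{-\epsilon n/2}$ has probability $2^{-\Omega(n)}$. At good nodes, therefore,
\begin{equation}\label{eq:small}
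 \sum_{c\text{ not large}}\nu(c)\ell(c)+\sum_{c\text{ large}}\ell(c)
 \le\sum_c\ell(c)\min\{\nu(c),2^{\epsilon n/4}\}
 \le2^{-\Omega(n)}+\Theta2^{-\epsilon n/4}=2^{-\Omega(n)}.
\end{equation}

\emph{Large classes exist at all smaller scales.} We claim that there is a constant $K$ with the following property: for every large class $c$ with $\ell(c)>K\eta(y^t)$, some large class $c'$ satisfies
\begin{equation}\label{eq:chain}
 \ell(c)/K\le\ell(c')<\ell(c).
\end{equation}
A \emph{move} transfers one count from $(x,y)$ to $(x',y)$, where $x,x'\in\cS_y$ are distinct. It changes $\log\ell$ by a bounded amount, and it multiplies $\nu$ by
\[
 \frac{c(x,y)\,\mu(x')}{(c(x',y)+1)\,\mu(x)}.
\]
Starting from $c$, make moves that strictly increase $\nu$ until none remains. All classes visited are large. The final class $c^*$ satisfies $c^*(x,y)\mu(x')\le(c^*(x',y)+1)\mu(x)$ for all $x,x'\in\cS_y$. Let $t_y$ be the number of rounds with output $y$. Summing over $x'$ gives $c^*(x,y)\le(t_y+|\cS|)\mu(x|\cS_y)$. As $\sum_xc^*(x,y)=t_y$, this implies $|c^*(x,y)-t_y\mu(x|\cS_y)|\le|\cS|$. By Jensen's inequality and exactness,
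\[
 \sum_{x\in\cS_y}\mu(x|\cS_y)\log r(x,y)\le-\log\mu(\cS_y).
\]
Hence $\ell(c^*)=O(\eta(y^t))$. For $K$ large enough, the path thus contains a class of weight below $\ell(c)$, and the first such class satisfies \eqref{eq:chain}.

\emph{The code.} Let $\xi=n^{-2}$ and $\tau_t=1-(t-1)\xi$. We maintain the following at all good nodes with $1\le t\le n$:
\begin{equation}\label{eq:inv}
 a(c)\le2\nu(c),\qquad
 \sum_c\bigl[(1-2\xi)^t\nu(c)-a(c)\bigr]^+\le t|\cS|\Theta,\qquad
 A(y^t)=\tau_t+O(\eta(y^t)).
\end{equation}
The first relation will hold at the other nodes as well. In the first round, assign each tree $x$ to $2^k\mu(x)$ words, rounded up or down so that all words transmit. Then \eqref{eq:inv} holds for $t=1$. Thereafter, stop all words if the node is not good or if $t=n$. At a good node with $t<n$, assign tree $x$ to $a(c,x)$ words of class $c$ and stop the rest, where
\begin{gather}
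 \lfloor(1-2\xi)\mu(x)a(c)\rfloor\le a(c,x)\le\lfloor\mu(x)a(c)\rfloor,\label{eq:range}\\
 0\le\mu(x)\tau_{t+1}-\sum_ca(c,x)\ell(c)\le K\eta(y^t).\label{eq:target}
\end{gather}

To see that such integers exist, fix $x$ and start with every $a(c,x)$ at the lower end of \eqref{eq:range}. The assigned weight is then at most $(1-2\xi)\mu(x)A(y^t)$, which is below the target $\mu(x)\tau_{t+1}$. Raising all large classes to the upper end would give at least $\mu(x)A(y^t)-2^{-\Omega(n)}$, by \eqref{eq:small} and $a\le2\nu$, and this exceeds the target. Go through the large classes in order of decreasing weight, raising each as far as possible without exceeding the target. Let $c$ be the last one that is not raised fully. From then on the shortfall is less than $\ell(c)$.

Suppose that $\ell(c)>K\eta(y^t)$. The class $c'$ of \eqref{eq:chain} comes after $c$, so it is raised fully. By \eqref{eq:inv}, $a(c')\ge2^{\epsilon n/4-1}$, so its range in \eqref{eq:range} is longer than $K$. Raising it adds more than $\ell(c)$, which is impossible. Thus $\ell(c)\le K\eta(y^t)$, and \eqref{eq:target} holds.

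We check \eqref{eq:inv} at a child $y^ty$. Write $e_{x,y}$ for a single count at $(x,y)$. The new values of $\nu(c)$ and $a(c)$ are
\[
 \sum_x\mu(x)\nu(c-e_{x,y})\qquad\text{and}\qquad\sum_xa(c-e_{x,y},x).
\]
The upper end of \eqref{eq:range} preserves the first relation. The lower end gives
\[
 (1-2\xi)^{t+1}\mu(x)\nu(c)-a(c,x)\le\mu(x)\bigl[(1-2\xi)^t\nu(c)-a(c)\bigr]^++1,
\]
and summing over $c$ and $x$ preserves the second. For the third, \eqref{eq:target} and exactness give
\[
 A(y^ty)=\sum_xr(x,y)\sum_ca(c,x)\ell(c)=\tau_{t+1}+O(\eta(y^t)).
\]
The constant here comes from \eqref{eq:target} alone, so it does not grow with $t$.

\emph{The divergence.} Put $\bar s_t=\xi$ for $t<n$ and $\bar s_n=\tau_n$. By \eqref{eq:inv} and \eqref{eq:target}, $s(y^t)=\bar s_t+O(\eta(y^t))$ at good nodes. At every node, $s(y^t)\le2\sum_c\nu(c)\ell(c)=2$. Since $J$ and $\eta$ are nondecreasing, $\E[(s(Y^t)-\bar s_t)^2]=O(\Delta_k)$. By \eqref{eq:weights} and Lemma~\ref{lem:elem}(b),
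\[
 \DD_k=\sum_{t=1}^n\E\Bigl[s(Y^t)\log\frac{s(Y^t)}{\E[s(Y^t)]}\Bigr]
 \le\sum_{t=1}^n\frac{O(\Delta_k)}{\bar s_t}=O(n^3\Delta_k).
\]
Finally, $N\le nb$ and $\Pr\{N=nb\}=\E[s(Y^n)]\to1$.
\end{IEEEproof}

We can now prove the theorem. Under either hypothesis, $R\ge R^*(E)$. Take $\epsilon<\min\{1,E/2\}$, and take $m$ so large that Lemma~\ref{lem:hedge} applies and $(m+1)^{|\cV|}\le2^{\epsilon m}$. We apply Lemma~\ref{lem:round} to the resulting $\mu$, with
\[
 b=mB,\qquad n=\Bigl\lfloor\frac{k}{b(R+3\epsilon)}\Bigr\rfloor.
\]
The string $Y^n$ consists of $nB$ segments of length $m$. Let $\bar D$ be the average of $D(T_y\|P_V)$ over these segments. There are at most $2^{\epsilon nb}$ sequences of segment types, and each has probability at most $2^{-nb\bar D}$. Hence
\[
 \Pr\{\bar D>E-\epsilon\}\le2^{-nb(E-2\epsilon)}.
\]
On the event $\bar D\le E-\epsilon$, Lemma~\ref{lem:hedge} and the concavity of $R^*$ give
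\[
 k-J(Y^n)\ge nb\bigl(R-R^*(\bar D+\epsilon)+\epsilon\bigr)\ge\epsilon n.
\]
On the same event, $\eta(Y^n)^2\le2^{-nb(E-\bar D)}$. Under (a), this holds because $\eta=2^{-k}$ and $2R\ge E$. Under (b), it follows from \eqref{eq:eta}, the last display and the hypothesis with $d=\bar D+\epsilon$. Summing over the sequences of types, we find
\[
 \Delta_k\le3\cdot2^{-nb(E-2\epsilon)}.
\]
By Lemma~\ref{lem:round}, proper codes achieve $(R+3\epsilon,E-2\epsilon)$. Letting $\epsilon$ decrease to zero sufficiently slowly with $k$ yields one sequence of proper codes that achieves $(R,E)$.\hfill\IEEEQED

\section{Conclusion and Discussion}
Over the BSC with a uniform target, feedback and a stopping rule remove the approximation error altogether, at a necessary and sufficient cost of $\frac12\log k+O(1)$ bits. Here the analogy with channel coding drawn in \cite{bt} ends, since Burnashev's exponent \cite{burnashev} for this channel is finite. Over other channels, some atypical output strings consume the randomness of the encoder faster than typical ones, and $R^*$ measures the rate needed to serve them.

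Two cases are not settled. For positive channels, Corollary~\ref{cor} leaves open the exponents above $2R$ when the input law is dyadic, the rows are dependent, or the code may stop before transmitting. Theorem~\ref{thm:bsc} shows that such exponents do occur. For channels with zero entries, our bounds need not meet where the slope of $R^*$ is below $\frac12$. We have also not treated targets that no input law of full support induces.

\appendix
\begin{lemma}\label{lem:elem}
\begin{enumerate}
\item[(a)] If $X$ is an integer-valued random variable with finite mean and $x$ is real, then $H(X)\le\log(1+\E|X-x|)+4$.
\item[(b)] If $S\ge0$ is a bounded random variable and $a>0$, then $\E[S\ln(S/\E[S])]\le\E[(S-a)^2]/a$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), let $a=1+\E|X-x|$ and consider the law on the integers proportional to $e^{-|i-x|/a}$. Its normalizing sum is at most $2/(1-e^{-1/a})\le2(a+1)\le4a$. The entropy of $X$ is at most its cross-entropy with this law, which is at most $\log(4a)+\log e$.

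For (b), the inequalities $1-1/t\le\ln t\le t-1$ give
\[
 \E\Bigl[S\ln\frac Sa\Bigr]-\E[S]\ln\frac{\E[S]}a
 \le\E\Bigl[\frac{S^2}a-S\Bigr]-(\E[S]-a)=\frac{\E[(S-a)^2]}a,
\]
and the left side is the quantity to be bounded.
\end{IEEEproof}

\end{document}
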